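\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\qb}{{\hat q}}
\newcommand{\av}[1]{\left\langle#1\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tA}{\widetilde A}

\title{Landau levels and near-zero modes at the hard edge of the Wishart-Sachdev-Ye-Kitaev model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the low-energy spectrum of the circular Wishart-Sachdev-Ye-Kitaev Hamiltonian $W=L^\dagger L$ to leading order at large $N$. Here $L$ is a single $\qb$-body charge of $N$ Majoranas with complex Gaussian couplings, and $2\le\qb=o(\sqrt N)$. We prove a closed formula for the partition function. It holds for inverse temperatures from order one (order $N/\qb^2$ if $\qb$ is odd) up to $\exp[o(\sqrt N/\qb)]$. Close to the hard edge, the spectrum is that of Landau levels in a Gaussian-distributed magnetic field. The limiting density has a delta peak at the origin, a linear pseudogap, and a bump. The states in the peak have stretched-exponentially small energies. For fixed $\qb$, a fraction asymptotic to $2\lfloor\qb/2\rfloor\sqrt{2/(\pi N)}$ of all eigenvalues has size $\exp(-N^{1/2+o(1)})$, although $W$ is almost surely invertible. At leading order, the number of states shows no exponential growth in this range of energies, in contrast with the prediction of the $Q$-Laguerre approximation for odd $\qb$.
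\end{abstract}

\tableofcontents

\section{Introduction}

Much of the interest in the Sachdev-Ye-Kitaev (SYK) model~\cite{SYK} comes from the bottom of its spectrum, where the density of states grows as it does for a nearly extremal black hole. A short route to this density goes through the moments. If the interaction order scales as $\sqrt N$, they count the crossings of perfect matchings and define the $Q$-Hermite law~\cite{ES,FTW}. The black hole density is found at the edge of that law as $Q\to1$~\cite{Cotler}.

S\'a and Garc\'ia-Garc\'ia~\cite{SG} followed this route for the Wishart-SYK (WSYK) Hamiltonian $W=L^\dagger L$, in which $L$ is a $\qb$-body SYK charge with complex couplings. Only matchings that join $L$ to $L^\dagger$ contribute, and no closed form is known for their sum. They therefore approximated the density by a $Q$-Laguerre weight. For odd $\qb$, they inferred from it a stretched exponential growth of low-energy excitations, and they asked which effective theory describes these states. Their numerical spectra also showed a bump, clearest for $\qb=2$, which none of the candidate densities reproduced.

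The same restricted sum gives the singular value moments of the $Q$-circular operator~\cite{MN}, and its difficulty was documented by Blitvi\'c~\cite{Blitvic}. Later studies of the non-Hermitian SYK model treated its symmetry classes~\cite{GSV} and, numerically, its singular values~\cite{Nandy}. Related models of complex fermions have exact zero modes, which are enforced by particle number conservation~\cite{Iyoda,KW}. The Majorana model has no such conservation law. To our knowledge, its low-energy density at large $N$ has not been determined.

In this paper we determine it for $2\le\qb=o(\sqrt N)$. The mechanism is easiest to describe for even $\qb$. The commutator $B=[L,L^\dagger]$ is a Gaussian variable of size $\hbar=2\qb/\sqrt N$, and it almost commutes with $L$. Thus $L$ behaves as the ladder operator of a particle in a magnetic field $B$, and the spectrum consists of the Landau levels $n|B|$. Averaging over $B$ broadens the levels with $n\ge1$ into a density with a pseudogap and a bump. The level $n=0$ is not broadened. It holds a fraction $\hbar/\sqrt{2\pi}$ of all states, and we show that almost all of them lie below any threshold of the form $e^{-o(1/\hbar)}$. For odd $\qb$, the ladder operator is $L^2$.

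These phenomena have known counterparts for differential operators. Averaged Landau levels describe slowly varying magnetic fields~\cite{Demailly,CdV}, and the corresponding heat kernel appears in Bismut's proof of the holomorphic Morse inequalities~\cite{Bismut}. The count of the lowest level goes back to Aharonov and Casher~\cite{AC}. When the field changes sign, the $\bar\partial$ operator has many exponentially small singular values. They were studied through determinants by Berman~\cite{Berman}, and counted by Sj\"ostrand and Vogel~\cite{SV} and by Hitrik, Sj\"ostrand and Vogel~\cite{HSV}. Those works use analysis on a manifold of fixed dimension, which is not available here. We use instead a loop equation for the heat kernel and the convexity of a regularized determinant under conjugation.

The results are stated in Sec.~\ref{sec:model} and proved in Secs.~\ref{sec:moments}--\ref{sec:W}. Two combinatorial estimates are given in the appendices.

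\section{The Wishart-Sachdev-Ye-Kitaev model and its hard edge}
\label{sec:model}

Let $N$ be even, and let $\gamma_1,\dots,\gamma_N$ be Hermitian matrices of size $2^{N/2}$ with $\{\gamma_i,\gamma_j\}=2\delta_{ij}$. For each of the $K=\binom N\qb$ sets $a=\{i_1<\dots<i_\qb\}$, put $\Gamma_a=\mathrm i^{\qb(\qb-1)/2}\gamma_{i_1}\cdots\gamma_{i_\qb}$. These matrices are Hermitian and orthonormal for the normalized trace $\tr=2^{-N/2}\operatorname{Tr}$. They satisfy
\[
\Gamma_a^2=1,\qquad \Gamma_a\Gamma_{a'}=(-1)^{\qb+|a\cap a'|}\Gamma_{a'}\Gamma_a .
\]
The circular WSYK model with one charge is
\begin{equation}
W=L^\dagger L,\qquad L=K^{-1/2}\sum_a g_a\Gamma_a ,
\end{equation}
where the $g_a$ are independent centered complex Gaussians with $\av{|g_a|^2}=1$ and $\av{g_a^2}=0$.

\emph{Throughout, $N\to\infty$, the order $\qb=\qb(N)\ge2$ has fixed parity, and $\lambda=\qb^2/N\to0$.} In particular, $\qb$ may be constant. The two parities are treated together with the following notation:
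\begin{equation}\label{eq:table}
\begin{array}{c|cccc}
 & d & \hbar & V & Z\\ \hline
\qb\text{ even} & 1 & 2\qb/\sqrt N & W & L\\
\qb\text{ odd} & 2 & 4(\qb-1)/\sqrt N & W/\lambda & L^2/\sqrt{2\lambda}
\end{array}
\end{equation}
Here $V$ is the Hamiltonian in its natural low-energy units, and $Z$ will be the ladder operator. In both cases $\hbar^2$ is comparable to $\lambda$. Let $\xi$ be a standard real Gaussian, and define
\begin{equation}
\Phi(t)=\av{\frac{t\xi}2\coth\frac{t\xi}2}_\xi .
\end{equation}
Then $\Phi(0)=1$, and $\Phi(t)/t\to1/\sqrt{2\pi}$ as $t\to\infty$. All limits of random quantities below hold in $L^1$ with respect to the couplings. They therefore describe both the average and a typical realization.

\begin{theorem}[Partition function]\label{thm:Z}
If $\beta=\beta(N)$ is bounded away from zero and $\hbar\log\beta\to0$, then
\begin{equation}\label{eq:main}
\frac{d\,(1+\beta)}{\Phi(\beta\hbar)}\,\tr e^{-\beta V}\longrightarrow1 .
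\end{equation}
\end{theorem}

\begin{theorem}[Spectral density]\label{thm:N}
Let $\cN(E)$ be the fraction of the eigenvalues of $V$ that lie in $[0,E]$, where $E=E(N)>0$.
\begin{enumerate}
\item[(a)] If $E\to0$ and $E/\hbar\to\infty$, then $d\,\cN(E)/E\to1$.
\item[(b)] For fixed $x>0$,
\begin{equation}\label{eq:rho}
\frac{d\,\cN(\hbar x)}\hbar\longrightarrow\frac1{\sqrt{2\pi}}+\int_0^x\varrho(y)\dd y,
\qquad
\varrho(y)=\sqrt{\frac2\pi}\sum_{n=1}^\infty\frac y{n^2}\,e^{-y^2/(2n^2)} .
\end{equation}
\item[(c)] If $E/\hbar\to0$ and $\hbar\log(1/E)\to0$, then $d\,\cN(E)/\hbar\to1/\sqrt{2\pi}$.
\item[(d)] If $\hbar\log(1/E)/\log K\to\infty$, then $\cN(E)/\hbar\to0$.
\end{enumerate}
\end{theorem}

The density $\varrho$ vanishes linearly at the origin and tends to $1$ at infinity. It overshoots in between, since $\varrho(3/2)\approx1.06$. For $\qb=2$, this gives a bump at an energy of about $6/\sqrt N$. This agrees qualitatively with Ref.~\cite{SG}, where the bump drifts to lower energies as $N$ grows. We make no quantitative comparison, because $\hbar$ is not small for the sizes $N\le34$ studied there.

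For fixed $\qb$, parts (c) and (d) place a fraction asymptotic to $2\lfloor\qb/2\rfloor\sqrt{2/(\pi N)}$ of the spectrum at energies $\exp(-N^{1/2+o(1)})$. Over the whole range covered by (a)--(c), $\cN(E)$ is comparable to $\hbar+E$. There is thus no exponential growth at leading order, for either parity.

Theorem~\ref{thm:Z} also covers the triple-scaling limit. If $\qb^2/N\to\alpha>0$, the mean spectral law of $W$ converges to that of $c_Q^*c_Q$, where $c_Q$ is the $Q$-circular operator and $Q=(-1)^\qb e^{-2\alpha}$~\cite{ES,FTW,SG}. Choosing $N$ large enough for each $\alpha$ shows that Eq.~\eqref{eq:main} holds for this law as $\alpha\to0$, with $\lambda=\alpha$ and $\hbar=2d\sqrt\alpha$.

Finally, the near-zero modes change the determinant at leading order.

\begin{corollary}\label{cor:det}
For even $\qb$, the mean spectral law of $W$ tends to $e^{-E}\dd E$, but
\[
\limsup_{N\to\infty}\av{\tr\log W}<\int_0^\infty e^{-E}\log E\dd E .
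\]
\end{corollary}

In other words, the uniform integrability of the logarithm required in Girko's Hermitization method~\cite{BC} fails for the non-Hermitian SYK charge at the origin.

\section{Moments of connected clusters}
\label{sec:moments}

Write $\tau(X)=\av{\tr X}$ and $\|X\|_r=\tau(|X|^r)^{1/r}$. These norms obey H\"older's inequality. The notation $X=\cO(x)$ means that $\|X\|_r\le C_rx$ for every finite $r$. Constants never depend on $N$ or $\qb$. We set
\[
A=Z^\dagger Z,\qquad \tA=ZZ^\dagger,\qquad B=\tA-A,\qquad b=B/\hbar .
\]
For even $\qb$ we have $A=V$. For odd $\qb$, we relate $A$ to $V$ in Sec.~\ref{sec:W}.

Two independent uniformly random sets of sizes $s,s'$ have an overlap $k$ with $\av k=ss'/N$ and $\av{k(k-1)}\le(ss'/N)^2$. Hence the overlap is odd with probability $ss'/N+O((ss'/N)^2)$. For $s=s'=\qb$ we call this probability $p$, so that $p=\lambda+O(\lambda^2)$. Also, a random $\qb$-set meets a given one with probability at most $\lambda$.

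A \emph{cluster of length $n$} is a matrix of the form
\[
X=K^{-n/2}\sum_{a_1,\dots,a_n}c(a_1,\dots,a_n)\,G(a_1,\dots,a_n)\,\Gamma_{a_1}\cdots\Gamma_{a_n}.
\]
The coefficient $c$ is bounded, and it vanishes unless the intersection graph of $a_1,\dots,a_n$ is connected. We call the $n$ positions \emph{letters}. The weight $G$ has one factor for each letter, of a prescribed type $g$, $\bar g$, $g'$ or $\bar g'$, where $g'$ is an independent copy of $g$. We also allow one pair of letters to carry a Kronecker delta instead. A pair of letters joined by this delta or by a Wick contraction is a \emph{chord}.

\begin{lemma}\label{lem:cluster}
A cluster $X$ of fixed length $n$ satisfies $X-\tau(X)=\cO(\lambda^{(n-1)/2})$.
\end{lemma}

\begin{proof}
In each Wick term of $\av X$, every $\Gamma_a$ occurs an even number of times. Hence $\av X$ is the scalar $\tau(X)$. For even $r$, it follows that $\|X-\tau(X)\|_r^r$ is a sum over the pairings of $r$ copies of $X$ or $X^\dagger$ in which no copy is contracted entirely with itself.

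Fix such a pairing. The normalized sum over indices assigns independent uniform sets to its $rn/2$ chords. Group the copies into \emph{blocks}, the classes connected by chords. There are at most $r/2$ blocks. In a nonzero term, the sets of each block have a connected intersection graph. A given tree on $k$ chords is contained in this graph with probability at most $\lambda^{k-1}$, as one sees by removing leaves. The pairing therefore contributes $O(\lambda^{rn/2-r/2})$.
\end{proof}

The commutator of two clusters is a cluster if one of them has even fermion parity, because monomials with disjoint supports then commute. For odd $\qb$, the anticommutator of two clusters of length one is also a cluster. In particular,
\begin{equation}\label{eq:L2}
L^2=K^{-1}\sum_{|a\cap a'|\text{ odd}}g_ag_{a'}\Gamma_a\Gamma_{a'},\qquad \|L^2\|_2^2=2p\qquad(\qb\text{ odd}).
\end{equation}
For both parities, $Z$ is thus $\lambda^{-(d-1)/2}$ times a cluster of length $d$, and $\tau(A)=1+O(\lambda)$.

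Introduce the derivation $\partial=d^{-1/2}\sum_ag'_a\,\partial/\partial g_a$, and put $Z'=\partial Z$. The matrix $Z$ is holomorphic in $g$ and homogeneous of degree $d$. Hence $\partial Z^\dagger=0$, and Euler's identity with Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\tau(Z^\dagger X)=\tau(Z'^\dagger\,\partial X)
\end{equation}
for every smooth $X(g)$ that grows at most polynomially together with its derivatives. Denote the average over $g'$ alone by $\av\cdot'$. Lemma~\ref{lem:cluster} yields
\begin{equation}\label{eq:est}
\begin{gathered}
Z,\ Z',\ b,\ \partial b=\cO(1),\qquad
[X,Y]=\cO(\hbar)\quad\text{for }X,Y\in\{Z,Z^\dagger,Z',Z'^\dagger,b\},\\
\av{Z'^\dagger Z'}'=1+\cO(\hbar),\qquad \av{\partial b\,Z'^\dagger}'=\cO(\hbar).
\end{gathered}
\end{equation}
Indeed, a connected expression in $j$ factors from $\{Z,Z^\dagger,Z',Z'^\dagger\}$ differs from its mean trace by $\cO(\hbar^{j-1})$, and commutators are traceless. In the second line, the average over $g'$ supplies a delta that connects the two factors. The first mean trace is $\tau(A)$, by Eq.~\eqref{eq:ibp}. The second vanishes, because it has unequal numbers of $g$ and $\bar g$.

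For odd $\qb$, put $S=\{L,L^\dagger\}$. The same lemma gives $L=\cO(1)$ and
\begin{equation}\label{eq:estodd}
S=2+\cO(\hbar),\qquad [S,L^\dagger]=\cO(\hbar^2),\qquad [L,Z^\dagger]=\cO(\hbar).
\end{equation}

\begin{lemma}\label{lem:gauss}
For every integer $r\ge1$, $\tau(b^r)\to\av{\xi^r}_\xi$.
\end{lemma}

\begin{proof}
Since $\av B=0$, we may expand $\tau(B^r)$ as in Lemma~\ref{lem:cluster}. A pairing with $k$ blocks contributes $O(\lambda^{r-k})$. Up to $o(\hbar^r)$, only pairings whose blocks all consist of two copies remain. An intersection between sets from different blocks costs a further factor $O(\lambda)$. Without such an intersection, monomials from different blocks commute. The two monomials of one block multiply to a scalar, so the trace factorizes. Hence $\tau(b^r)=(r-1)!!\,\tau(b^2)^{r/2}+o(1)$ for even $r$, and $\tau(b^r)=o(1)$ for odd $r$.

For even $\qb$, $\tau(B^2)=K^{-2}\sum_{a,a'}\tr|[\Gamma_a,\Gamma_{a'}]|^2=4p\sim\hbar^2$. For odd $\qb$, $\tau(B^2)\sim\hbar^2$ is shown in Appendix~\ref{app:var}.
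\end{proof}

To reach exponentially small energies we also need long nested commutators. The factorial growth in the next lemma is familiar from studies of operator growth~\cite{Parker,Lucas}. Here the generator $B$ is not linear in the couplings, and we give a proof in Appendix~\ref{app:growth}.

\begin{lemma}\label{lem:growth}
For $1\le n\le1/(96\lambda)$, $\|\ad_B^nZ\|_2\le(Cn\lambda)^n$, where $\ad_BX=[B,X]$.
\end{lemma}

\section{Analytic partition function on the Landau scale}
\label{sec:landau}

Let $T(x)=x/(1-e^{-x})$. This function is Lipschitz, $T(0)=1$, and its even part is $(x/2)\coth(x/2)$. Call a function \emph{tame} if it and its first four derivatives are continuous and bounded by a fixed polynomial. Put $\cZ(\beta)=\tau(e^{-\beta A})=\tau(e^{-\beta\tA})$.

\begin{proposition}\label{prop:heat}
Fix $t_0>0$ and a tame function $\psi$. Uniformly for $0\le\beta\le t_0/\hbar$,
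\begin{equation}\label{eq:heat}
(1+\beta)\,\tau\big(e^{-\beta A}\psi(b)\big)=\tau\big(\psi(b)\,T(\beta\hbar b)\big)+O(\hbar^{1/3}).
\end{equation}
In the same range, $\cZ(\beta)\le C/(1+\beta)$, and $(1+\beta)\tr e^{-\beta A}-\Phi(\beta\hbar)\to0$ uniformly in $L^1$.
\end{proposition}

\begin{proof}
\emph{Preliminary estimates.} For tame $\phi$,
\begin{equation}\label{eq:tame}
\phi(b)=\cO(1),\qquad [\phi(b),Z],\ [\phi(b),Z^\dagger]=\cO(\hbar),\qquad \av{\partial(\phi(b))\,Z'^\dagger}'=\cO(\hbar).
\end{equation}
To see this, write $\phi(x)=(1+x^2)^k\int e^{\mathrm isx}\chi(s)\dd s$ with $|\chi(s)|\le C(1+|s|)^{-4}$. By the Leibniz and Duhamel formulas, a derivation $D$ maps $b^je^{\mathrm isb}$ to an integral, of total weight at most $j+|s|$, of terms $U_1(Db)U_2$. Each $U_i$ has the form $b^le^{\mathrm is'b}$ with $l\le j$ and $|s'|\le|s|$. The commutator bounds now follow from Eq.~\eqref{eq:est}. For the last bound, move $Z'^\dagger$ through $U_2$ at a cost $\cO((1+|s|)\hbar)$, and then average over $g'$.

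Next, let $H\in\{A,\tA\}$, $Y\in\{Z,Z^\dagger\}$ and $0<v\le t_0/\hbar$. Since $Y^\dagger Y$ is $H$ or $H\pm B$, we have
\[
\|Ye^{-vH}\|_{2r}^2\le v^{-1}+\|B\|_r\le C_r/v .
\]
This leads to the following rule.

\begin{quote}
(H) Consider a product of at most three kernels $e^{-v_jH_j}$, with $H_j\in\{A,\tA\}$ and $\sum_jv_j=\beta$, and a bounded number of factors $\cO(1)$. Its norm $\|\cdot\|_1$ is at most $C\cZ(\beta/6)^{5/6}$. A further factor $Z$ or $Z^\dagger$ next to the $j$th kernel multiplies this bound by $v_j^{-1/2}$.
\end{quote}

Indeed, split every kernel into two halves, and let the adjacent half absorb $Z$ or $Z^\dagger$. The longest kernel has an unused half with time at least $\beta/6$. Estimate this half in $\|\cdot\|_{6/5}$ and apply H\"older's inequality.

\emph{Loop equation.} We have $\partial A=Z^\dagger Z'$ and $Ze^{-sA}=e^{-s\tA}Z$. Duhamel's formula gives
\[
\partial(Ze^{-\beta A})=Z'e^{-\beta A}-\int_0^\beta\tA e^{-(\beta-s)\tA}Z'e^{-sA}\dd s
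=\frac{\mathrm d}{\mathrm d\beta}\int_0^\beta e^{-(\beta-s)\tA}Z'e^{-sA}\dd s .
\]
Put $h=\int_0^\beta e^{-sA}\dd s$ and $\phi=\psi(b)T(\beta B)$. Equation~\eqref{eq:ibp} with $X=Zh\phi$ becomes
\begin{equation}\label{eq:loop}
\tau\big((1-e^{-\beta A})\phi\big)=\int_0^\beta\tau\big(Z'^\dagger e^{-s\tA}Z'e^{-(\beta-s)A}\phi\big)\dd s+\tau\big(Zh\av{\partial\phi\,Z'^\dagger}'\big).
\end{equation}
The functions $x\mapsto e^{-\theta tx}T(tx)$ are tame, uniformly for $0\le\theta\le1$ and $0\le t\le t_0$. For negative arguments this follows from $e^{-\theta y}T(y)=e^{(1-\theta)y}T(-y)$. Hence Eq.~\eqref{eq:tame} applies to $\phi_v=e^{-vB}\phi$ for all $0\le v\le\beta$. Since $\|Zh\|_\infty\le\sqrt\beta$, the last term of Eq.~\eqref{eq:loop} is $O(\hbar\sqrt\beta)$.

\emph{Evaluation of the integrand.} Put $u=1+\beta$ and $\mathcal R=\hbar\sqrt u\,\cZ(\beta/6)^{5/6}$. First we move $Z'$ to the left, using
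\[
[e^{-s\tA},Z']=-\int_0^se^{-(s-v)\tA}\big(Z[Z^\dagger,Z']+[Z,Z']Z^\dagger\big)e^{-v\tA}\dd v .
\]
Then we replace $\av{Z'^\dagger Z'}'$ by $1$. By Eq.~\eqref{eq:est} and (H), each step costs $O(\mathcal R)$. The integrand becomes $f(0)$, where
\[
f(v)=\tau\big(\phi_v\,e^{-(s-v)\tA}e^{-(\beta-s+v)A}\big),\qquad 0\le v\le s .
\]
Because $\tA-B=A$,
\[
f'(v)=\tau\Big(e^{-(\beta-s+v)A}\big(Z^\dagger[\phi_v,Z]+[\phi_v,Z^\dagger]Z\big)e^{-(s-v)\tA}\Big).
\]
By Eq.~\eqref{eq:tame} and (H), $f(0)=f(s)+O(\mathcal R)$. Now $f(s)=\tau(e^{-\beta A}\phi_s)$, and the definition of $T$ gives $\int_0^\beta\phi_s\dd s=\beta\psi(b)$. On the left of Eq.~\eqref{eq:loop}, we use $\phi-\psi(b)=\cO(\beta\hbar)$ in the term that contains $e^{-\beta A}$. The result is
\begin{equation}\label{eq:raw}
u\,\tau\big(e^{-\beta A}\psi(b)\big)=\tau(\phi)+O\big(\hbar u^{1/2}+\hbar u^{3/2}\cZ(\beta/6)^{5/6}\big).
\end{equation}

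\emph{Bootstrap.} Take $\psi=1$ and use $\hbar u\le C$. Then
\[
\cZ(\beta)\le Cu^{-1}+Cu^{-1/2}\cZ(\beta/6)^{5/6}.
\]
Starting from $\cZ\le1$, three iterations give the bounds $Cu^{-1/2}$, $Cu^{-11/12}$ and $Cu^{-1}$. The error in Eq.~\eqref{eq:raw} is therefore $O(\hbar u^{2/3})=O(\hbar^{1/3})$, which proves Eq.~\eqref{eq:heat}. By Lemma~\ref{lem:gauss}, $\tau(T(tb))\to\Phi(t)$. The convergence is uniform for $t\le t_0$, since $T$ is Lipschitz.

\emph{Fluctuations.} The Gaussian Poincar\'e inequality gives
\[
\operatorname{Var}(\tr e^{-\beta A})\le2d\beta^2\av{|\tr(YZ')|^2},\qquad Y=e^{-\beta A}Z^\dagger .
\]
Let $L'$ be the charge with couplings $g'$. Then $Z'$ equals $L'$ or $\{L,L'\}/(2\sqrt\lambda)$, according to the parity of $\qb$. By Bessel's inequality, $\av{|\tr(XL')|^2}'\le K^{-1}\tr X^\dagger X$ for any $X$ independent of $g'$. We apply this to $X=Y$ or $X=\{L,Y\}$. Since $\|Y\|_3\le C\beta^{-5/6}$, we obtain
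\[
u^2\operatorname{Var}(\tr e^{-\beta A})\le Cu^2\beta^{1/3}\lambda^{1-d}/K\le CN^{d+1/6}/K .
\]
This tends to zero, because $K\ge\binom N{d+1}$.
\end{proof}

\section{The lowest Landau level}
\label{sec:lowest}

Proposition~\ref{prop:heat} resolves energies of order $\hbar$. To go below this scale, we conjugate $Z$ by $e^{\theta b/\hbar}$. This shrinks the bulk of the singular values, so a determinant regularized at a fixed energy decreases. Convexity then forces the determinant regularized at an exponentially small energy to decrease at the same rate. This can happen only if many singular values lie below that energy. The convexity is of the kind used by Kempf and Ness~\cite{KN}.

Let $\cN_A(E)$ be the fraction of the eigenvalues of $A$ in $[0,E]$.

\begin{proposition}\label{prop:lowest}
If $E/\hbar\to0$ and $\hbar\log(1/E)\to0$, then $\cN_A(E)/\hbar\to1/\sqrt{2\pi}$ in $L^1$.
\end{proposition}

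\begin{proof}
For fixed $t>0$ we have
\begin{equation}\label{eq:upper}
\cN_A(E)/\hbar\le e^{tE/\hbar}\,\hbar^{-1}\tr e^{-tA/\hbar}\longrightarrow\Phi(t)/t ,
\end{equation}
and $\Phi(t)/t\to1/\sqrt{2\pi}$ as $t\to\infty$. It therefore suffices to show that $\liminf\av{\cN_A(E)}/\hbar\ge1/\sqrt{2\pi}$.

For a random matrix $Y$ and $y>0$, define
\[
P_y(Y)=\frac y{Y^\dagger Y+y},\qquad F_y(Y)=\tau\big(\log(Y^\dagger Y+y)\big),\qquad I_y(Y)=\frac1\hbar\,\tau\big(b\,(P_y(Y)-P_y(Y^\dagger))\big).
\]
Cyclicity of the trace gives
\begin{equation}\label{eq:I}
I_y(Y)=\hbar^{-1}\tau\big((Y^\dagger Y+y)^{-1}Y^\dagger[b,Y]\big).
\end{equation}
We use two regulators, $\epsilon=\hbar^2E$ and $\kappa=\theta^{3/2}$, where $\theta>0$ is a small constant. Note that $\hbar\log(1/\epsilon)\to0$. Below, constants do not depend on $\theta$, and $o(1)$ refers to $N\to\infty$ at fixed $\theta$.

\emph{Comparison of the regulators.} By Proposition~\ref{prop:heat} and monotonicity, $\cZ(\beta)\le C(\hbar+\beta^{-3/4})$ for all $\beta>0$. Hence
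\begin{equation}\label{eq:wegner}
\tau(P_y(Z))=\int_0^\infty ye^{-\beta y}\cZ(\beta)\dd\beta\le C(\hbar+y^{3/4}).
\end{equation}
It follows that
\begin{equation}\label{eq:compare}
F_\kappa(Z)-F_\epsilon(Z)=\int_\epsilon^\kappa\tau(P_y(Z))\frac{\dd y}y\le C\theta^{9/8}+o(1).
\end{equation}

\emph{Truncated conjugation.} The operator $\omega=\ad_b/\hbar$ is self-adjoint on the Hilbert space with norm $\|\cdot\|_2$. In an eigenbasis of $b$, it multiplies the $(i,j)$ entry by $(b_i-b_j)/\hbar$. Let $\sigma$ be its spectral measure in the vector $Z$. Lemma~\ref{lem:growth} states that $\int\omega^{2n}\dd\sigma\le(C_0n)^{2n}$ for $n\le1/(96\lambda)$. Markov's inequality with $n=\lfloor\Omega/(eC_0)\rfloor$ then gives a constant $c>0$ such that
\[
\sigma(|\omega|>\Omega)\le Ce^{-c\Omega}\qquad(0\le\Omega\le1/\hbar).
\]
Define
\[
Y_0=\mathbf 1_{|\omega|\le1/\hbar}\,Z,\qquad Y_\theta=e^{-\theta\omega}Y_0=e^{-\theta b/\hbar}\,Y_0\,e^{\theta b/\hbar}.
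\]
For $\theta\le c/4$ and large $N$,
\begin{equation}\label{eq:taylor}
\|Y_0-Z\|_2\le Ce^{-c/(2\hbar)},\qquad Y_\theta=Z-\theta\,\omega Z+\Delta_2,\qquad\|\Delta_2\|_2\le C\theta^2 .
\end{equation}
For the last bound, use $|e^{-\theta\omega}-1+\theta\omega|\le\theta^2\omega^2e^{\theta|\omega|}$ on $|\omega|\le1/\hbar$. The complement contributes $o(1)$, because $\sigma$ has a bounded fourth moment.

\emph{Upper bound at $\kappa$.} Put $R=(A+\kappa)^{-1}$ and $\Delta=Y_\theta-Z$. Concavity of $\log\det$ on positive matrices gives
\[
F_\kappa(Y_\theta)\le F_\kappa(Z)+2\operatorname{Re}\tau(RZ^\dagger\Delta)+\tau(R\Delta^\dagger\Delta).
\]
We have $\omega Z=\cO(1)$ and $\|RZ^\dagger\|_\infty\le\kappa^{-1/2}$. For large $N$, Eq.~\eqref{eq:wegner} gives $\|R\|_{3/2}\le C\kappa^{-1/2}$. By Eq.~\eqref{eq:I}, the linear term equals $-2\theta I_\kappa(Z)+O(\theta^2\kappa^{-1/2})$. The quadratic term is at most
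\[
2\theta^2\|R\|_{3/2}\|\omega Z\|_6^2+2\kappa^{-1}\|\Delta_2\|_2^2 .
\]
With $\kappa=\theta^{3/2}$, we conclude that
\begin{equation}\label{eq:up}
F_\kappa(Y_\theta)\le F_\kappa(Z)-2\theta I_\kappa(Z)+C\theta^{5/4}.
\end{equation}

\emph{Lower bound at $\epsilon$.} By the Cauchy-Binet formula, $\det(Y_\theta^\dagger Y_\theta+\epsilon)$ is a sum of squared moduli of minors of $Y_\theta$, weighted by powers of $\epsilon$. In an eigenbasis of $b$, each term is a nonnegative multiple of a real exponential in $\theta$. The logarithm of such a sum is convex in $\theta$, so it lies above its tangent at zero. Averaging and using Eq.~\eqref{eq:I}, we get
\[
F_\epsilon(Y_\theta)\ge F_\epsilon(Y_0)-2\theta I_\epsilon(Y_0).
\]
Every matrix $Y$ satisfies $\|Y(Y^\dagger Y+\epsilon)^{-1}\|_\infty\le\frac12\epsilon^{-1/2}$. Differentiation along a segment thus shows that $F_\epsilon$ and $P_\epsilon$ are $\epsilon^{-1/2}$-Lipschitz for $\|\cdot\|_2$. Since $\epsilon^{-1/2}e^{-c/(2\hbar)}=o(\hbar)$, Eq.~\eqref{eq:taylor} allows us to replace $Y_0$ by $Z$:
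\begin{equation}\label{eq:low}
F_\epsilon(Y_\theta)\ge F_\epsilon(Z)-2\theta I_\epsilon(Z)-o(1).
\end{equation}

\emph{Comparison of the slopes.} We have $F_\epsilon(Y_\theta)\le F_\kappa(Y_\theta)$. Equations~\eqref{eq:compare}, \eqref{eq:up} and \eqref{eq:low} therefore give
\[
I_\epsilon(Z)\ge I_\kappa(Z)-C\theta^{1/8}-o(1).
\]
At fixed $\kappa$, the resolvent identity and Eq.~\eqref{eq:est} give
\[
I_\kappa(Z)=\kappa\,\tau\big(b(\tA+\kappa)^{-1}bR\big)=\kappa\,\tau(b^2R^2)+o(1)
=\kappa\int_0^\infty\beta e^{-\beta\kappa}\tau(b^2e^{-\beta A})\dd\beta+o(1).
\]
For fixed $\beta$, Eq.~\eqref{eq:heat} shows that $\tau(b^2e^{-\beta A})\to1/(1+\beta)$. By Fatou's lemma,
\[
\liminf_{N\to\infty}I_\kappa(Z)\ge\kappa\int_0^\infty e^{-\beta\kappa}\frac\beta{1+\beta}\dd\beta .
\]
The right side tends to $1$ as $\theta\to0$. Hence $\liminf I_\epsilon(Z)\ge1$.

\emph{Counting the states.} The map $g\mapsto\bar g$ preserves the law of the couplings, exchanges $Z$ and $Z^\dagger$, and reverses the sign of $b$. Thus $I_\epsilon(Z)=2\tau(bP_\epsilon(Z))/\hbar$. For fixed $\eta,t>0$,
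\[
b\le\eta+(b-\eta)_+,\qquad P_\epsilon(Z)\le\mathbf 1_{A\le E}+\hbar^2\le e^{tE/\hbar}e^{-tA/\hbar}+\hbar^2 .
\]
Approximate $(x-\eta)_+$ uniformly from above by tame functions. Equation~\eqref{eq:heat} and Lemma~\ref{lem:gauss} then yield
\[
\frac12\le\eta\liminf_{N\to\infty}\frac{\av{\cN_A(E)}}\hbar+\av{\frac{\xi\,(\xi-\eta)_+}{1-e^{-t\xi}}}_\xi .
\]
As $t\to\infty$, the last term tends to $\av{\xi(\xi-\eta)_+}_\xi=\mathbb P(\xi>\eta)$. The lower limit is therefore at least $\mathbb P(0<\xi<\eta)/\eta$. This tends to $1/\sqrt{2\pi}$ as $\eta\to0$.
\end{proof}

\section{Spectral density of the WSYK Hamiltonian}
\label{sec:W}

It remains to pass from $A$ to $V$ for odd $\qb$. In that case $L/\sqrt2$ is approximately a fermionic annihilation operator. The low-energy states of $V$ are those low-energy states of $A$ in which this fermion is absent.

\begin{lemma}\label{lem:odd}
Let $\qb$ be odd, and fix $\beta_0,t_0>0$. For $\beta_0\le\beta\le t_0/\hbar$,
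\[
\av{\big|\tr e^{-\beta V}-\tfrac12\tr e^{-\beta A}\big|}\le C\hbar^{1/12}/\beta .
\]
Moreover, $\cN(E)\ge\frac12\cN_A(\lambda E^2/2)$ for every $E>0$.
\end{lemma}

\begin{proof}
We start from the identity
\begin{equation}\label{eq:AW}
2\lambda A=L^\dagger SL-W^2 .
\end{equation}
Consider the vectors that $L$ maps into the spectral subspace $\{S\le3\}$. On them, $A\le\frac32V$ as quadratic forms. By the min-max principle, $\cN(E)\le\cN_A(3E/2)+\tr\mathbf 1_{S>3}$. With Eq.~\eqref{eq:estodd}, this gives
\begin{equation}\label{eq:apriori}
\tau(e^{-vV})\le\cZ(2v/3)+C\hbar^2\le C/v\qquad(0<v\le t_0/\hbar).
\end{equation}

Equation~\eqref{eq:AW} also implies that $2W-W^2=\cO(\hbar)$ and
\[
2\lambda(V-A)=(2-S)W+[S,L^\dagger]L+W^2 .
\]
Multiply on the right by $\Pi=1-W/2$. We have $L\Pi=(1-LL^\dagger/2)L$ and $W^2\Pi=\frac12(2W-W^2)W$. By Eq.~\eqref{eq:estodd},
\[
(V-A)\Pi=\cO(\hbar)\,V+\cO(\hbar)\,\lambda^{-1/2}L .
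\]
Put $f(v)=\tr(e^{-vA}\Pi e^{-sV})$ with $s=\beta-v$. Then $f'(v)=\tr(e^{-vA}(V-A)\Pi e^{-sV})$. One half of the last kernel is used in the bounds
\[
\|\lambda^{-1/2}Le^{-sV/2}\|_\infty\le s^{-1/2},\qquad Ve^{-sV/2}\le Cs^{-3/4}V^{1/4}=\cO(\hbar^{-1/2}s^{-3/4}).
\]
Of the remaining kernels $e^{-vA}$ and $e^{-sV/2}$, one has time at least $\beta/4$. Its norm $\|\cdot\|_{6/5}$ is at most $C\beta^{-5/6}$, by Proposition~\ref{prop:heat} or Eq.~\eqref{eq:apriori}. Integrating over $v$, we find
\[
\av{|f(\beta)-f(0)|}\le C(\hbar^{1/2}\beta^{1/4}+\hbar\beta^{1/2})\beta^{-5/6}\le C\hbar^{1/12}/\beta .
\]

At one end, $|f(0)-\tr e^{-\beta V}|\le\lambda/\beta$. At the other end, $\Pi=\frac12+\frac14(2-S)+\frac14[L,L^\dagger]$ gives
\[
f(\beta)=\tfrac12\tr e^{-\beta A}+\tfrac14\tr\big(e^{-\beta A}(2-S)\big)+\tfrac14\tr\big([e^{-\beta A},L]L^\dagger\big).
\]
Since $L$ commutes with $Z$, we have $[A,L]=[Z^\dagger,L]Z=\cO(\hbar)Z$. By Duhamel's formula and (H), the last two terms have mean modulus $O(\hbar\beta^{-1/3})=O(\hbar^{1/3}/\beta)$. This proves the first claim.

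For the second claim, consider the vectors $x$ such that both $x$ and $Lx$ lie in the spectral subspace $\{W>\lambda E\}$. They form a subspace of relative codimension at most $2\cN(E)$. Its nonzero vectors satisfy $\|L^2x\|^2>\lambda^2E^2\|x\|^2$. The min-max principle gives $\cN_A(\lambda E^2/2)\le2\cN(E)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:Z} and \ref{thm:N}]
If $\beta\hbar$ is bounded, Theorem~\ref{thm:Z} follows from Proposition~\ref{prop:heat} and Lemma~\ref{lem:odd}.

For (a), take $\beta=t/E$ with $t>0$ fixed. Then $dE^{-1}\tr e^{-tV/E}\to1/t$, the Laplace transform of Lebesgue measure. For (b), take $\beta=t/\hbar$. Then
\[
\frac d\hbar\tr e^{-tV/\hbar}\longrightarrow\frac{\Phi(t)}t=\av{|\xi|\Big(\frac12+\sum_{n\ge1}e^{-tn|\xi|}\Big)}_\xi=\frac1{\sqrt{2\pi}}+\int_0^\infty e^{-ty}\varrho(y)\dd y .
\]
Apply the continuity theorem for Laplace transforms along subsequences that converge almost surely for all rational $t>0$. This gives (a) and (b) in probability. The bound $\cN(E)\le e\tr e^{-V/E}$ supplies uniform integrability, and hence convergence in $L^1$.

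For even $\qb$, part (c) is Proposition~\ref{prop:lowest}. For odd $\qb$, the upper bound is obtained as in Eq.~\eqref{eq:upper}. The lower bound follows from Lemma~\ref{lem:odd} and Proposition~\ref{prop:lowest} at the energy $\lambda E^2/2$.

By passing to subsequences, it remains to prove Theorem~\ref{thm:Z} when $\beta\hbar\to\infty$. In that case $\Phi(\beta\hbar)/(1+\beta)\sim\hbar/\sqrt{2\pi}$. For fixed $t$ and large $N$,
\[
e^{-1/\beta}\cN(\beta^{-2})\le\tr e^{-\beta V}\le\tr e^{-tV/\hbar}.
\]
Use (c) on the left, and let $t\to\infty$ on the right.

For (d), fix one set $a$. The function $z\mapsto\log|\det(g_a\Gamma_a+z\sum_{a'\ne a}g_{a'}\Gamma_{a'})|$ is subharmonic. Its mean over the unit circle is therefore at least its value at zero. On the circle, its law does not depend on $z$. It follows that
\[
\tau(\log W)\ge\av{\log|g_a|^2}-\log K\ge-1-\log K .
\]
In particular, $W$ is almost surely invertible. Also $\tau(\log_+W)\le\tau(W)=1$ and $W\le V$. Hence $\av{\cN(E)}\log(1/E)\le2+\log K$, which proves (d).
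\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
The exponential law is Theorem~\ref{thm:Z} at fixed $\beta$. There is a constant $c>0$ such that $\av{\cN(e^{-c/\hbar})}\ge\hbar/3$ for all large $N$. Otherwise, a subsequence along which $c\to0$ slowly would contradict Theorem~\ref{thm:N}(c). For fixed $0<\kappa<1$ and large $N$, we get
\[
\tau(\log W)\le\tau(\log(W+\kappa))-\frac\hbar3\Big(\frac c\hbar+\log\kappa\Big).
\]
Let $N\to\infty$, using $\tau(W)=1$ to control large energies. Then let $\kappa\to0$.
\end{proof}

\section{Outlook and conclusions}

Several questions remain open. We have located the lowest Landau level, but we have not found the distribution of $\hbar\log(1/E)$ inside it. Parts (c) and (d) of Theorem~\ref{thm:N} differ by a factor $\log K$ in this variable. For even $\qb$, a lower bound on $\av{\tr\log W}$ that is uniform in $N$ would remove the gap. For the $\bar\partial$ operator, the analogous distribution is given by a double obstacle problem~\cite{HSV}, and it would be interesting to find a many-body version.

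Our results concern $\qb^2/N\to0$. They do not give the density at a fixed value of $Q$. Nor do they address the few eigenvalues closest to zero, whose random matrix statistics were observed in Ref.~\cite{SG}. The elliptic model and the model with several charges are not treated here. The elliptic model is of particular interest for odd $\qb$, since it interpolates between the spectrum found above and that of the supersymmetric SYK model~\cite{Fu}.

To summarize, for $2\le\qb=o(\sqrt N)$ the hard edge of the circular WSYK model with one charge is governed by a single Gaussian magnetic field. Its Landau levels give the leading-order partition function down to stretched-exponentially low temperatures. They produce a pseudogap, a bump, and a fraction of order $\qb/\sqrt N$ of near-zero modes. Any effective description of the model at these energies, gravitational or not, has to reproduce Eq.~\eqref{eq:main}.

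\appendix

\section{Variance of the magnetic field for odd \texorpdfstring{$\qb$}{q}}
\label{app:var}

In this appendix we show that $\tau(B^2)=\hbar^2+O(\lambda^2)$ for odd $\qb$. By Eq.~\eqref{eq:L2},
\begin{equation}\label{eq:Bodd}
B=\frac1{2\lambda K^2}\sum g_{a_1}g_{a_2}\bar g_{a_3}\bar g_{a_4}\,[\Gamma_{a_1}\Gamma_{a_2},\Gamma_{a_3}\Gamma_{a_4}].
\end{equation}
The sum runs over sets with $|a_1\cap a_2|$ and $|a_3\cap a_4|$ odd, so the two matrices in each pair commute. The commutator is nonzero exactly when the symmetric differences $a_1\triangle a_2$ and $a_3\triangle a_4$ have odd overlap. We sort the pairings in $\tau(BB^\dagger)$ by the number of chords inside each factor.

Four pairings have no internal chord. Together they give $4(p/\lambda)^2$ times the probability that the symmetric differences have odd overlap, conditioned on $|a_1\cap a_2|$ and $|a_3\cap a_4|$ being odd. Under this condition, the symmetric differences are independent and uniform given their sizes. Each has size $2\qb-2$ with probability $1-O(\lambda)$, and is smaller otherwise. These pairings thus contribute
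\[
4(2\qb-2)^2/N+O(\lambda^2)=\hbar^2+O(\lambda^2).
\]

With two internal chords, $\{a_1,a_2\}=\{a_3,a_4\}$ and the commutator vanishes.

With one internal chord, say $a_1=a_3$, the overlap of the symmetric differences has the parity of $1+|a_2\cap a_4|$. Hence $|a_2\cap a_4|$ must be even. The internal chords of both factors must also meet both $a_2$ and $a_4$. If $a_2$ and $a_4$ are disjoint, each internal chord does so with probability at most $\lambda^2$. The other case, $|a_2\cap a_4|\ge2$, has probability at most $\lambda^2$, and each internal chord then costs at most $\lambda$. The total probability is $O(\lambda^4)$, so these pairings contribute $O(\lambda^2)$.

\section{Growth of nested commutators}
\label{app:growth}

In this appendix we prove Lemma~\ref{lem:growth}. Put $X=\ad_B^nZ$. The Wick expansion of $\tau(X^\dagger X)$ has $m=d(2n+1)\le6n$ chords, each with one end of type $g$ and one of type $\bar g$. The $2m$ letters belong to $2n+2$ \emph{vertices}, namely $2n$ copies of $B$, one $Z$ and one $Z^\dagger$. Each commutator contributes a factor of modulus at most $2$.

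Number the chords, and give them independent uniform sets $a_1,\dots,a_m$. A \emph{placement} is a bijection from chord ends to letters that preserves the type. Each pairing arises from $m!$ placements. If $\mathcal P$ is the number of placements that give a nonzero term, then
\begin{equation}\label{eq:place}
\|X\|_2^2\le16^n\lambda^{-(d-1)(2n+1)}\,\frac{\av{\mathcal P}}{m!},
\end{equation}
where the average is now over the sets. Let $\ell_i$ be the number of chords whose set contains the Majorana index $i$. A nonzero term has two properties.

First, the intersection graph of all $m$ chords is connected. Indeed, the letters of $X$ are connected, and so are those of $X^\dagger$. At least one chord joins the two groups, because $X$ contains more factors $g$ than $\bar g$. An index $i$ can merge at most $\ell_i$ components, so
\begin{equation}\label{eq:conn}
\sum_{i:\,\ell_i\ge2}(\ell_i-1)\ge m-1 .
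\end{equation}

Second, the letters of each vertex can be joined into a tree by \emph{links}. A link is a pair of letters together with an index common to their sets, and we require two links at the same letter to have different indices. For $d=1$, each $B$ needs one link and there is nothing to check. For $d=2$, each $Z$ or $Z^\dagger$ needs one link. In a term of Eq.~\eqref{eq:Bodd}, link the first two letters by a common index, and do the same for the last two. The third link uses an index that lies in both symmetric differences. This index differs from the first two, as required.

We now count placements by first choosing the links on the chord ends. Links between the two ends of one chord can be chosen in at most $2^m$ ways, if we ignore their indices. Every other link has an index $i$ with $\ell_i\ge2$. The links with this index form a partial matching of $2\ell_i$ ends, and there are at most $8^{\ell_i}\ell_i!$ such matchings. The links determine the partition of the ends into $2n+2$ groups. These groups can be placed on the vertices in at most $(2n+2)!\,4^{2n+2}$ ways. Together with Eq.~\eqref{eq:conn}, this gives, for every $z\ge1$,
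\[
\mathcal P\le(Cn)^{2n}z^{1-m}\prod_{i:\,\ell_i\ge2}w(\ell_i),\qquad w(\ell)=8^\ell\,\ell!\,z^{\ell-1}.
\]
The product is at most
\[
\prod_{i=1}^N\Big(1+\sum_{J\subset\{1,\dots,m\},\ |J|\ge2}w(|J|)\,\mathbf 1[\,i\in a_j\text{ for all }j\in J\,]\Big).
\]
A uniform $\qb$-set contains $k$ given indices with probability at most $(\qb/N)^k$. After expanding the product, we can therefore bound its average by
\[
\Big(1+\sum_{\ell\ge2}\binom m\ell w(\ell)\,(\qb/N)^\ell\Big)^N\le\exp\Big(\frac Nz\sum_{\ell\ge2}(8mz\qb/N)^\ell\Big).
\]
Choose $z=1/(16m\lambda)$, which is at least $1$ by the assumption on $n$. Then $8mz\qb/N=1/(2\qb)$ and $N/z=16m\qb^2$, so the exponent is at most $8m$. Using $m!\ge(m/e)^m$, we obtain
\[
\av{\mathcal P}/m!\le(Cn)^{2n}\lambda^{m-1}.
\]
Finally, $m-1-(d-1)(2n+1)=2n$. Equation~\eqref{eq:place} thus gives $\|X\|_2^2\le(Cn\lambda)^{2n}$. \qed

\end{document}
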